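\documentclass[conference,compsoc]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Rational Uniform Consensus with Blind Preferences under Worst-Case Omission Failures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhang, Shen and Zhao gave a $(t+4)$-round uniform consensus protocol for $n>2t+1$ rational agents, $t$ of which may suffer general omission failures. It is a Nash equilibrium when both the failure pattern and the initial preferences are blind. We remove the assumption on failures and extend the result to coalitions. We consider synchronous protocols with private links, a fixed number of rounds and no trusted setup. Preferences remain blind, as they are under any exchangeable prior.

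For $n\ge 2t+2$, we give a $(t+4)$-round protocol that is a Nash equilibrium under every failure pattern, even if the deviating agent knows the pattern and is itself faulty. For $n\le 2t+1$, no protocol has this property for all blind priors. For $n\ge(k+2)(k+3t+2)$, a second $(t+4)$-round protocol also resists every coalition of at most $k$ correct agents. Conversely, $n>k(\max\{k,t\}+1)$ is necessary when $k\ge2$, $t\ge1$ and the value set is sufficiently large. For such value sets and $n\ge 2t+2\ge4$, the largest tolerable coalition therefore has size $\Theta(\min\{\sqrt n,n/t\})$.
\end{abstract}

\begin{IEEEkeywords}
Uniform Consensus; Game Theory; Omission Failures; Coalitions; Lower Bounds
\end{IEEEkeywords}

\section{Introduction}
A consensus protocol lets a group of processes settle on one of their initial values although some of them fail. Under general omission failures, a faulty process keeps running but loses some of its incoming and outgoing messages. Such a process may act on its decision, so it is natural to require \emph{uniform} consensus, in which even a faulty process never decides differently from the others.

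When processes belong to rational agents, omissions also provide cover for manipulation. An agent can discard a message from a faulty neighbour, and nobody can tell that the message arrived. If this makes its own value more likely to be chosen, the agent has a reason to do so.

Zhang, Shen and Zhao~\cite{ZSZ} introduced rational uniform consensus with general omission failures. Their main theorem states that a $(t+4)$-round protocol is a Nash equilibrium if $n>2t+1$ and both preferences and failure patterns are \emph{blind}. The condition on failures is probabilistic. For example, the two ends of a broken link must be equally likely to turn out faulty. They ask whether coalitions can be tolerated and whether the bound $n>2t+1$ can be relaxed.

Here we require equilibrium under every failure pattern, and we let the deviating agents know the pattern in advance. We keep blind preferences, made precise in Definition~\ref{def:blind}. Protocols have a fixed number of rounds and use private links but no trusted setup. Our results, for $t\ge1$, are as follows.
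\begin{itemize}
\item For $n\ge2t+2$, uniform consensus can be reached in Nash equilibrium in $t+4$ rounds (Theorems~\ref{thm:cons} and~\ref{thm:eq}). These are the parameters of~\cite{ZSZ}, without its assumption on failures. If $n\ge2t+3$, the protocol also selects each correct agent with probability at least $1/n$.
\item For $n\ge(k+2)(k+3t+2)$, a protocol with the same number of rounds resists every single agent and every coalition of at most $k$ correct agents (Theorem~\ref{thm:eq}). Coalition members may communicate freely. With such communication, coalitions containing faulty agents cannot be resisted in general (Remark~\ref{rem:faulty}).
\item The bound $n\ge2t+2$ is necessary for a protocol that works for all blind priors, even with two values (Theorem~\ref{thm:lb1}). For $k\ge2$ and sufficiently large value sets, $n>k(\max\{k,t\}+1)$ is necessary (Theorem~\ref{thm:lb2}). For these value sets and $n\ge2t+2$, the optimal coalition size is $\Theta(\min\{\sqrt n,n/t\})$, and it is $(1-o(1))\sqrt n$ when $t=o(\sqrt n)$.
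\end{itemize}
The lower bounds concern equilibrium under every failure pattern. They do not exclude better parameters when failures are blind.

\subsection{Related Work}
The closest work, apart from~\cite{ZSZ}, studies agents that prefer consensus and may crash. Halpern and Vila\c{c}a~\cite{HV} obtain fair consensus in Nash equilibrium under assumptions on the distribution of crashes. They also show that no fair protocol is an equilibrium when both crashes and preferences are known. Bei, Chen and Zhang~\cite{BCZ} tolerate $n-1$ colluders, but count only deviations that preserve consensus under all failure patterns. We place no such restriction on deviations. Clementi et al.~\cite{CGPS} treat coalitions in the gossip model. Without failures, coalition-resilient leader election and consensus are studied in~\cite{ADH,AGLS,HJSA}.

A second line of work considers agents that profit from disagreement, as in Groce et al.~\cite{GKTZ} and Ranchal-Pedrosa and Gramoli~\cite{RG}. A third mixes Byzantine agents with rational ones~\cite{ADGH} or with omission faults~\cite{LS}. Tolerating Byzantine agents does not by itself give an equilibrium, because it does not stop an agent from influencing which value is chosen.

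We use several known ideas. A secret-shared lottery~\cite{Sh} and random numbers that certify receipt appear in~\cite{HV,ZSZ}. Abandoning a link after its first omission comes from~\cite{PR}. We protect shares with the algebraic manipulation detection code of Cramer et al.~\cite{CDFPW}. Our first election listens to an agent only where it can no longer win, a principle taken from impartial selection~\cite{AFPT,FK}. Our lower bounds build on the pivotal-message arguments of~\cite{BCZ,HV} and on the simulation of other agents~\cite{FLM,ARS}.

\subsection{Road Map}
Section~2 fixes the model. Section~3 presents the two protocols and proves their properties. Section~4 gives the lower bounds, and Section~5 lists open problems.

\section{Model}
The agents $N=\{1,\dots,n\}$ communicate over private authenticated links in synchronous rounds. As in~\cite{ZSZ}, all messages of a round are chosen before any of them is received. Agents have independent private coins and no other setup. A protocol runs for a fixed number of rounds. An agent always receives its own messages. In our protocols, a malformed message is treated as missing. For a vector $x$ indexed by agents, we write $x(K)=\sum_{i\in K}x_i$.

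\subsection{Failure Model}
Let $t\ge1$. A \emph{failure pattern} is a pair $(T,\Omega)$. The set $T$ contains at most $t$ \emph{faulty} agents, and the other agents are \emph{correct}. The set $\Omega$ consists of triples $(i,j,r)$ with $i\ne j$ and $\{i,j\}\cap T\neq\emptyset$. The message from $i$ to $j$ in round $r$ is lost exactly when $(i,j,r)\in\Omega$. We call $i$ and $j$ the \emph{endpoints} of this triple.

A pattern is \emph{persistent} if $(i,j,r)\in\Omega$ implies $(i,j,r')\in\Omega$ for all later rounds $r'$. Our theorems do not assume persistence.

\subsection{Consensus}
Agent $i$ has an initial preference $v_i$ in a finite set $V$ with $|V|\ge2$. It finally decides a value in $V$, abstains ($\parallel$), or punishes ($\perp$). A protocol \emph{solves uniform consensus} if, for every failure pattern and preference vector, the following hold with probability one when all agents follow it.
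\begin{itemize}
\item \textbf{Termination:} all correct agents decide, and nobody outputs $\perp$.
\item \textbf{Validity:} each decision is one of $v_1,\dots,v_n$.
\item \textbf{Uniform Agreement:} all decisions are equal, including those of faulty agents.
\end{itemize}

\subsection{Rational Agents}
Let $1\le k<n-t$. A nonempty set $K$ of at most $k$ agents is \emph{eligible} for $(T,\Omega)$ if $|K|=1$ or $K\cap T=\emptyset$. Thus a lone deviator may be faulty, while larger coalitions are disjoint from the faulty set, as in~\cite{ADGH}.

The members of $K$ know $(T,\Omega)$, pool all their information, and may use any joint strategy. Their messages to other agents remain subject to $\Omega$. The agents outside $K$, called \emph{outsiders}, follow the protocol. The \emph{compliant run} is the run under the same pattern in which $K$ follows it too.

A run has \emph{consensus on $v$} if every correct outsider decides $v$ and every other agent decides $v$ or abstains. Fix $\beta_0>\beta_1>\beta_2$, and let $V_K=\{v_j:j\in K\}$. The utility of $K$ is $\beta_0$ for consensus on a value in $V_K$, $\beta_1$ for consensus on any other value, and $\beta_2$ otherwise. For one agent this is the utility of~\cite{ZSZ}. For a coalition it corresponds to the objective of having one of its members elected~\cite{CCWS}.

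The preferences are drawn from a prior $\pi$, independently of the failure pattern. Blind preferences are described in words in~\cite{ZSZ}. We formalize them by requiring that no outsider is more likely than another to share a preference of the deviators.

\begin{definition}\label{def:blind}
A prior is \emph{blind} if, for every $K$ and every $v_K=(v_j)_{j\in K}$ of positive probability, $\Pr[v_i\in V_K\mid v_K]$ is the same for all $i\notin K$.
\end{definition}

Every exchangeable prior is blind. This includes independent draws from any common distribution on $V$.

\begin{definition}
A protocol is \emph{$k$-resilient} for $\pi$ if, for every failure pattern, every eligible $K$ and every $v_K$ of positive probability, no deviation increases the expected utility of $K$ given $v_K$.
\end{definition}

A $1$-resilient protocol is a Nash equilibrium under each failure pattern. By averaging, it is also one under any distribution of patterns that is independent of the preferences.

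\section{Rational Uniform Consensus under Every Failure Pattern}
\subsection{The Algorithms}
Both protocols follow Algorithm~\ref{alg}. The agents first secret-share their preferences. They then run an \emph{election}, which assigns a weight to each agent. Finally, they open the secrets and draw an agent with probability proportional to its weight. We describe the protocols for persistent patterns; Lemma~\ref{lem:pad} extends them to all patterns.

Put
\[
\varepsilon=\frac{\beta_1-\beta_2}{\beta_0-\beta_2},\qquad Q=(n^2)!.
\]
Let $\mathbb F$ be a finite field of characteristic two with more than $\max\{n,|V|Q,2/\varepsilon\}$ elements. Fix an injective encoding of $V\times\{0,\dots,Q-1\}$ in $\mathbb F$. A triple in $\mathbb F^3$ is \emph{valid} if it has the form $(s,x,x^3+sx)$ and $s$ encodes a pair.

To share a triple, an agent chooses for each coordinate a uniformly random polynomial of degree at most $k$ with that constant term. Each agent's share consists of the three values at its own nonzero evaluation point. Any $k+1$ shares determine the triple by linear interpolation, and any $k$ shares are independent of it~\cite{Sh}. An agent that receives $i$'s round-1 message is a \emph{holder} for $i$.

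The election has its own coins and reads neither preferences nor shares. Its round-1 data travel in the same message as the share. It gives each agent $i$ a vector $W^i$ of nonnegative integers with sum at most $n^2$, and it may cause $i$ to raise an \emph{alarm}. An alarm affects only $i$'s final output.

\begin{algorithm}[t]
\caption{Protocol of agent $i$ with preference $v_i$}\label{alg}
\begin{algorithmic}[1]
\State Choose $c_i\in\{0,\dots,Q-1\}$ and $x_i\in\mathbb F$ uniformly. Let $s_i$ encode $(v_i,c_i)$.
\State \emph{Round 1:} share $(s_i,x_i,x_i^3+s_ix_i)$ among all agents.
\State \emph{Rounds $1$ to $t+3$:} run the election to obtain $W^i$. Let $P=\{j:W^i_j>0\}$.
\State \emph{Round $t+4$:} send $W^i$ and all shares held to everyone.
\State If an alarm was raised, output $\perp$ and stop.
\State If $P=\emptyset$, or fewer than $t+1$ agents reported the vector $W^i$, or fewer than $k+1$ shares arrived for some $j\in P$, output $\parallel$ and stop.
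\State For each $j\in P$, interpolate $j$'s triple from the $k+1$ lowest-numbered agents that supplied a share. If a triple is invalid, output $\perp$ and stop. Otherwise decode $(v_j,c_j)$.
\State Let $c=\sum_{j\in P}c_j\bmod W^i(N)$.
\State Decide $v_\ell$ for the least $\ell$ with $W^i_1+\dots+W^i_\ell>c$.
\end{algorithmic}
\end{algorithm}

\medskip\noindent\textbf{Election I} ($k=1$ and $n\ge2t+2$).
The agents run $n$ contests in parallel, one for each cyclic rotation of their identifiers. Each agent computes one winner per contest, and takes the weight of $j$ to be the number of contests that $j$ wins. We describe the contest for the order $1,\dots,n$.

The candidates are $1,\dots,t+1$. For each pair $a<y\le t+1$ there is a \emph{trial} $(a,y)$, whose \emph{jurors} are $y+1,\dots,n$. From round 2 on, a trial uses only the messages of its jurors. Put $q=n-t-2\ge t$. All trials run in parallel.
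\begin{itemize}
\item \emph{Round 2.} Each juror that is not a holder for $a$ sends a complaint to the other jurors. A juror sets its flag if it receives complaints from at least $q$ jurors other than itself.
\item \emph{Rounds 3 to $t+2$.} Flagged jurors send the flag to all jurors. A juror that receives it sets its own flag.
\item \emph{Round $t+3$.} Flagged jurors send the flag to everyone. An agent \emph{convicts} in this trial if it receives the flag from at least $t+2-y$ jurors in this round.
\end{itemize}
Each agent then sets $y_{t+1}=t+1$ and computes, for $a=t,\dots,1$,
\begin{equation}\label{eq:scan}
y_a=\begin{cases}
y_{a+1}&\text{if it convicts in }(a,y_{a+1}),\\
a&\text{otherwise.}
\end{cases}
\end{equation}
Its winner is $y_1$.

\medskip\noindent\textbf{Election II} ($n\ge(k+2)(k+3t+2)$).
Election I does not prevent an agent from helping a partner. In Election II, only a small group can influence whether a given agent is excluded, and the whole group loses weight when this happens.

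Let $m=2t+k+1$. Partition $N$ into $L=\lfloor n/m\rfloor$ groups whose sizes differ by at most one. The \emph{witnesses} of $i$ are the other members of its group, so there are at least $2t+k$ of them. Fix an integer $M\ge n^3/\varepsilon$. The following test runs for all $i$ in parallel. From round 2 on, it uses only the messages of $i$'s witnesses.
\begin{itemize}
\item \emph{Round 1.} For each ordered pair $(a,b)$ of witnesses, including $a=b$, agent $i$ chooses $z_{iab}\in\{1,\dots,M\}$ uniformly and sends it to $a$ and $b$. The vector $(z_{iab})_b$ is the \emph{ticket} of $a$. Each witness keeps a table with one slot per witness, initially empty. A witness $a$ that is a holder puts its ticket in slot $a$.
\item \emph{Rounds 2 to $t+2$.} The witnesses send their tables to one another. Each fills every empty slot with the entry of the lowest-numbered sender that offers one.
\item \emph{Round $t+3$.} The witnesses send their tables to everyone. A table is \emph{full} if at least $t+k$ slots are filled. An agent regards $i$ as \emph{live} if it receives full tables from at least $t+k$ witnesses in this round.
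\end{itemize}
Each witness $b$ checks all tables it receives in round $t+3$. If $b$ is a holder for $i$, it raises an alarm when some filled slot $a$ has a $b$-component different from $z_{iab}$. If $b$ is not a holder, it raises an alarm when slot $b$ is filled.

Agents that are not live get weight zero. If $d$ members of a group are not live, each live member gets weight
\[
\psi(d)=\max\{t+1-d,0\}.
\]

In both protocols, every agent sends every other agent one message per round, padded to a fixed length. This length is polynomial in $n$, $\log|V|$ and $\log(1/\varepsilon)$. Neither protocol depends on the prior.

\subsection{Proof of the Protocols}
We begin with two facts about message passing. The first reduces all patterns to persistent ones. Telling an agent to ignore a recovered link would not be enough, since a rational agent could still listen to it.

\begin{lemma}\label{lem:pad}
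Either protocol can be transformed, with no additional rounds and polynomial overhead, so that the following holds. Let $\overline\Omega$ be the smallest persistent set containing $\Omega$. Compliant runs of the new protocol under $(T,\Omega)$ have the same output distribution as those of the original under $(T,\overline\Omega)$. Every deviation in the former setting can be simulated in the latter.
\end{lemma}
\begin{proof}
For each directed link and each pair of rounds $r<r'$, the sender chooses an independent one-time pad $P_{r,r'}$ and appends it to its round-$r$ message. In round $r'$ it masks the original content with the exclusive-or of $P_{1,r'},\dots,P_{r'-1,r'}$. A receiver that has missed a message treats all later messages on that link as missing. This proves the claim about compliant runs.

Consider a link from an outsider to $K$. Before its first loss, $K$ learns the original contents and independent pads. After a loss in round $r$, every later content is masked by a separate pad $P_{r,r'}$ that $K$ never sees. So all later messages are independent uniform strings, which $K$ can generate itself. On a link from $K$ to an outsider, $K$ can compute what the receiver would decode and send that instead.
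\end{proof}

Let $\Pi_{\rm I}$ and $\Pi_{\rm II}$ be the transformed protocols. For the rest of this section we may analyze the original protocols under a fixed persistent pattern.

\begin{lemma}[Flooding]\label{lem:flood}
Let $J$ contain at most $f$ faulty agents. Some members of $J$ start with an item, and in each round everyone who has it sends it to all of $J$. After $f+1$ or more rounds, either all correct members have the item or none does.
\end{lemma}
\begin{proof}
Suppose $x$ first obtains the item in the $r$th round, from $x'$. By persistence this link worked in all earlier rounds, so $x'$ first had the item at time $r-1$. Repeating the argument gives distinct agents that first had it at times $0,1,\dots,r$. If $x$ is an earliest correct recipient, its $r$ predecessors are faulty. Hence $r\le f$, and $x$ reaches all correct members in round $r+1$.
\end{proof}

We next prove that the protocols solve uniform consensus.

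\begin{lemma}\label{lem:trial}
In a compliant run of Election I, consider a trial $(a,y)$.
\begin{itemize}
\item[(a)] If $a$ is correct, all correct agents reach the same verdict. They convict only if $|T|=q$ and every faulty agent is a juror.
\item[(b)] If $1,\dots,y-1$ are faulty, all correct agents reach the same verdict. They convict if $a$ has at most one correct holder.
\end{itemize}
\end{lemma}
\begin{proof}
There are at least $n-y-t\ge t+2-y\ge1$ correct jurors. So every correct agent convicts if all correct jurors are flagged, and nobody convicts if no juror is flagged.

(a) Suppose a juror sets its flag in round 2. Its complainers missed a message from the correct agent $a$, so they are faulty. There are at least $q\ge t$ of them. Hence they form all of $T$, we have $|T|=q$, and the juror itself is correct. It flags all correct jurors in round 3. If no flag is set in round 2, none is ever set.

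(b) At most $t+1-y\le t-1$ jurors are faulty. By Lemma~\ref{lem:flood}, after the $t$ rounds $3,\dots,t+2$, all correct jurors are flagged or none is. In the latter case there are too few flags to convict.

Now suppose $a$ has at most one correct holder. Every correct agent other than $y$ is a juror, so there are at least $q+1$ correct jurors. Choose the holder among them if there is one, and any of them otherwise. This juror receives at least $q$ complaints from the others and sets its flag.
\end{proof}

\begin{lemma}\label{lem:weights}
In a compliant run of either election, no alarm is raised, and all correct agents compute the same nonzero vector $W$, which depends only on the failure pattern. Every agent with positive weight has at least $k+1$ correct holders. In Election II, every correct agent is live.
\end{lemma}
\begin{proof}
Which flags are set and which slots are filled depends only on the pattern. All filled slots contain genuine tickets of holders, so there are no alarms. A correct agent has at least $n-t\ge k+1$ correct holders.

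\emph{Election I.} It suffices to treat one contest.
\begin{itemize}
\item \emph{Case 1: agent 1 is faulty.} Let $c\le t+1$ be the first correct candidate. Every correct agent computes $y_c=c$. This holds by definition if $c=t+1$, and otherwise by Lemma~\ref{lem:trial}(a), since agent 1 is never a juror. The trials consulted afterwards have $y\le c$, so Lemma~\ref{lem:trial}(b) applies to them. The correct agents thus agree on the winner. It is either $c$ or an acquitted agent with at least two correct holders.
\item \emph{Case 2: agent 1 is correct.} Let $c\le t+1$ be maximal such that $1,\dots,c$ are correct. Again every correct agent computes $y_c=c$. Indeed, if $c\le t$, the faulty agent $c+1$ is not a juror in any trial $(c,y)$. Lemma~\ref{lem:trial}(a) applies to all trials consulted afterwards. The correct agents agree on a winner in $\{1,\dots,c\}$, which is correct.
\end{itemize}

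\emph{Election II.} A correct agent $i$ has at least $t+k$ correct witnesses. They exchange their tickets in round 2, so all correct agents regard $i$ as live.

If $i$ is faulty, at most $t-1$ of its witnesses are faulty. By Lemma~\ref{lem:flood}, applied to each ticket, the correct witnesses end with the same table. If it is full, all correct agents regard $i$ as live, and at least $(t+k)-(t-1)=k+1$ filled slots belong to correct holders. Otherwise there are at most $t-1$ full tables, and nobody regards $i$ as live.

At most $t$ agents are not live, so every correct agent has positive weight.
\end{proof}

\begin{theorem}\label{thm:cons}
Protocol $\Pi_{\rm I}$ for $n\ge2t+2$, and protocol $\Pi_{\rm II}$ for $n\ge(k+2)(k+3t+2)$, solve uniform consensus in $t+4$ rounds. Without failures, both decide the preference of a uniformly drawn agent. If $n\ge2t+3$ or $|T|<t$, then $\Pi_{\rm I}$ draws each correct agent with probability at least $1/n$.
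\end{theorem}
\begin{proof}
By Lemma~\ref{lem:weights}, each correct agent receives at least $n-t\ge t+1$ reports of $W$ and enough shares, so it decides. All shares are genuine, so nobody outputs $\perp$. Any agent that decides has received $t+1$ reports of its own vector. One of them is from a correct agent, so that vector is $W$. All deciding agents therefore compute the same $\ell$ and decide $v_\ell$.

Since $W(N)$ divides $Q$, the number $c$ is uniform modulo $W(N)$. Hence $\Pr[\ell=j]=W_j/W(N)$, independently of the preferences. In Election I, if $|T|<q$, Lemma~\ref{lem:trial}(a) shows that each correct agent wins the contest in which it comes first. In Election II, all weights equal $t+1$ when there are no failures.
\end{proof}

We turn to deviations. Fix an eligible $K$, its preferences and a deviation. Fix also a correct outsider $h$. Let $W$ be the weight vector of the compliant run, let $W'$ be the vector that $h$ computes under the deviation, and put
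\[
\sigma=W(K)/W(N).
\]
The next three lemmas show that $K$ cannot raise this share without a high risk of an alarm.

\begin{lemma}\label{lem:impartial}
In Election I, $W'(K)\le\sigma W'(N)$ in every run.
\end{lemma}
\begin{proof}
Both vectors sum to $n$. So it suffices to show that the deviator wins a contest at $h$ only if it wins that contest in the compliant run. Let $j\le t+1$ be its position in the contest. By~\eqref{eq:scan}, it wins exactly when $y_j=j$ and $h$ convicts in $(a,j)$ for every $a<j$.

These conditions involve only trials $(a,y)$ with $y\ge j$, in which $j$ is not a juror. If $a\ne j$, the deviation has no effect on such a trial. This settles the case $j=t+1$, and shows for $j\le t$ that $y_{j+1}$ is unchanged.

The remaining trial is $(j,y_{j+1})$, where $j$ needs an acquittal. Its only influence there is to withhold round-1 messages. Doing so can only add complaints and flags, so it cannot turn a conviction into an acquittal.
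\end{proof}

For Election II, let $A$ be the set of live agents in the compliant run. Let $A'$ be the set that $h$ regards as live under the deviation. Call a correct outsider \emph{good}.

\begin{lemma}\label{lem:revive}
In Election II there is an event $B$, determined by the coins and messages of the election, such that $A'\subseteq A$ outside $B$ and
\begin{equation}\label{eq:alarm}
\Pr[B\text{ and no good agent raises an alarm}]\le\varepsilon\Pr[B].
\end{equation}
\end{lemma}
\begin{proof}
Let $i\notin A$, so that $i$ is faulty. If $i\in K$, then $K=\{i\}$. All its witnesses follow the protocol, and it can only shrink the set of holders. This can only shrink the sets of filled slots, so $i\notin A'$.

Now let $i\notin K$. At most $t-1$ of its witnesses are faulty, so any $t+k$ witnesses include a good one. Thus, if $i\in A'$, some good witness $p$ announces a full table, and all correct agents receive it. We distinguish two cases, which depend only on the pattern and on $K$.

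\emph{Case 1: no good witness is a holder for $i$.} The full table fills the slot of some good witness, which then raises an alarm. We associate with $i$ the event $\{i\in A'\}$.

\emph{Case 2: some good witness $b$ is a holder for $i$.} In the compliant run, the correct witnesses have a common table that is not full. For each slot $a$ that is empty in this table and each good witness $p$, let $B_{ipa}$ be the event that $p$ ends with slot $a$ filled. If $i\in A'$, one of these events occurs.

Fix $p$ and $a$, and note that $a\ne b$. Fix the preferences and all coins except $z=z_{iab}$. We claim that the final content of slot $a$ at $p$, including whether it is empty, does not depend on $z$.

For $1\le r\le t+2$, let $U_r$ be the set of witnesses whose slot $a$ is filled after round $r$ of the compliant run. These sets increase with $r$ and contain only faulty agents. By eligibility, either $K\cap U_r=\emptyset$ or $K$ is a single agent in $U_r$. We prove two statements by induction on $r$.
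\begin{itemize}
\item[(i)] For every outsider witness not in $U_r$, slot $a$ after round $r$ does not depend on $z$.
\item[(ii)] If $K\cap U_r=\emptyset$, the view of $K$ after round $r$ does not depend on $z$.
\end{itemize}
In round 1, $z$ is sent only to $a$ and to the outsider $b$. Agent $a$ receives it only if $a\in U_1$, and $b$ uses its copy only in the final check. So both statements hold for $r=1$.

For $r>1$, a witness outside $U_r$ receives no message from $U_{r-1}$ in round $r$. Each slot-$a$ entry that it receives therefore comes from an outsider covered by (i), or from a member of $K$ outside $U_{r-1}$. In the latter case (ii) applies at time $r-1$. This proves (i).

If $K\cap U_r=\emptyset$, the messages sent by $K$ through round $r$ do not depend on $z$. After round 1, the outsiders' messages then depend on $z$ only through slot $a$ of the tables for $i$. These tables go only to witnesses, and a witness in $K$ receives from outsiders only entries covered by (i). This proves (ii). The claim follows from (i), because $p\notin U_{t+2}$.

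Agent $b$ compares $p$'s entry with the uniform value $z$. Hence
\[
\Pr[B_{ipa}\text{ and $b$ raises no alarm}]\le\Pr[B_{ipa}]/M.
\]
Let $B$ be the union of the events from both cases over all $i\notin A\cup K$. There are at most $n^3$ events, and each has probability at most $\Pr[B]$. Since $n^3/M\le\varepsilon$, the union bound gives~\eqref{eq:alarm}.
\end{proof}

\begin{lemma}\label{lem:share}
In Election II, if $A'\subseteq A$, then $W'(K)\le\sigma W'(N)$.
\end{lemma}
\begin{proof}
Let $D=\lceil n/L\rceil+t$. We have $n\ge(k+2)(m+t+1)$, so $L\ge k+2$. Also $n<(L+1)m$, so $\lceil n/L\rceil\le m+1+m/(k+1)$. Therefore
\[
(k+1)D\le(k+1)(m+t+1)+m\le n.
\]
A group of size $g$ with $d$ members that are not live has total weight $\varphi(d)=(g-d)\psi(d)$. For $d\le t$,
\[
\varphi(d)-\varphi(d+1)=g+t-2d\le D,
\]
and both $\varphi$ and $\psi$ vanish for $d>t$. Thus, for $d\le d'$,
\begin{equation}\label{eq:loss}
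\varphi(d)-\varphi(d')\le D\,(\psi(d)-\psi(d')).
\end{equation}
At most $t$ agents lie outside $A$, so
\[
W(N)\ge n(t+1)-Dt\ge(t+1)(n-D)\ge(t+1)kD.
\]
Since $W(K)\le k(t+1)$, we obtain $\sigma\le1/D$.

If $K\not\subseteq A$, then $K$ is a single agent outside $A'$, and $W'(K)=0$. So assume $K\subseteq A$. The deviation does not affect the tests of groups disjoint from $K$. Consider a group that meets $K$, and suppose its number of members that are not live rises from $d$ to $d'$. Each member of $K$ in this group loses at least $\psi(d)-\psi(d')$.

Let $\lambda=W(K)-W'(K)$ and $\Lambda=W(N)-W'(N)$. Summing~\eqref{eq:loss} over the groups gives $0\le\Lambda\le D\lambda$. Hence $\lambda\ge\sigma\Lambda$, and
\[
W'(K)=\sigma W(N)-\lambda\le\sigma W'(N).\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:eq}
Let the prior on preferences be blind.
\begin{itemize}
\item[(a)] If $n\ge2t+2$, then $\Pi_{\rm I}$ is $1$-resilient. That is, it is a Nash equilibrium under every failure pattern.
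\item[(b)] If $n\ge(k+2)(k+3t+2)$, then $\Pi_{\rm II}$ is $k$-resilient. That is, under every failure pattern, neither a single agent nor a coalition of at most $k$ correct agents gains by deviating.
\end{itemize}
\end{theorem}
\begin{proof}
Let $\gamma$ be the common value of $\Pr[v_i\in V_K\mid v_K]$ for outsiders $i$. For $0\le x\le 1$ define
\[
u(x)=\beta_1+(\beta_0-\beta_1)\bigl(x+(1-x)\gamma\bigr).
\]
This function is nondecreasing and at least $\beta_1$. By the proof of Theorem~\ref{thm:cons}, following the protocol gives $K$ expected utility $u(\sigma)$.

Let $B$ be empty for Election I, and the event of Lemma~\ref{lem:revive} for Election II. If $\Pr[B]>0$, then~\eqref{eq:alarm} bounds the expected utility given $B$ by
\begin{equation}\label{eq:punish}
\varepsilon\beta_0+(1-\varepsilon)\beta_2=\beta_1\le u(\sigma).
\end{equation}
Outside $B$ we have $W'(K)\le\sigma W'(N)$, by Lemmas~\ref{lem:impartial}--\ref{lem:share}.

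Let $\tau$ consist of the coins of $K$, the outsiders' election coins, and all round-1 shares addressed by outsiders to $K$, including lost ones. Then $\tau$ determines all election messages, the vector $W'$, and whether $B$ occurs. It also determines every message of $K$. This includes round $t+4$, because those messages are chosen before $K$ sees any opened share.

At most $k$ shares of each outsider's triple occur in $\tau$. So, given $\tau$, the outsiders' preferences still have distribution $\pi(\cdot\mid v_K)$. Their numbers $c_i$ and $x_i$ are still uniform, mutually independent, and independent of the preferences.

Fix $\tau$ outside $B$. It determines whether $h$ stops before interpolation, in which case the utility is $\beta_2$. Suppose $h$ interpolates, and let $P$ be the support of $W'$. The triples that $h$ obtains for members of $K$ are determined by $\tau$. By linearity, its triple for an outsider $i\in P$ is the true triple plus an offset $\Delta_i$ determined by $\tau$.

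\emph{Case 1: some offset $\Delta_i=(\xi,\eta,\zeta)$ is nonzero.} The triple can be valid only if
\[
(x_i+\eta)^3+(s_i+\xi)(x_i+\eta)=x_i^3+s_ix_i+\zeta.
\]
In characteristic two this reads
\[
\eta x_i^2+(\eta^2+\xi)x_i+\eta^3+(s_i+\xi)\eta+\zeta=0.
\]
For fixed $s_i$, the left side is a nonzero polynomial in $x_i$. It is quadratic if $\eta\ne0$, linear if $\eta=0\ne\xi$, and a nonzero constant otherwise. It has at most two roots, so $h$ outputs $\perp$ with probability at least $1-\varepsilon$. The bound~\eqref{eq:punish} applies.

\emph{Case 2: all offsets are zero.} If $P\subseteq K$, then $\sigma=1$ and $u(\sigma)=\beta_0$, so there is nothing to prove. If a triple of $K$ is invalid, the utility is $\beta_2$. Otherwise the sum defining $c$ contains an outsider's uniform number $c_i$. Hence $h$ draws $\ell$ according to $W'/W'(N)$, independently of the preferences. When $\ell$ is an outsider, $h$ decides its true preference, which lies in $V_K$ with probability $\gamma$. Any consensus must be on the decision of $h$. The expected utility is therefore at most
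\[
u\bigl(W'(K)/W'(N)\bigr)\le u(\sigma).
\]
Averaging over $\tau$ outside $B$ and using~\eqref{eq:punish} on $B$ completes the proof.
\end{proof}

\section{Lower Bounds}
This section applies to every protocol in our model that solves uniform consensus. No fairness is assumed. A set $A$ is \emph{isolated} if the lost messages are exactly those between $A$ and $N\setminus A$. The following is the usual partition argument.

\begin{lemma}\label{lem:iso}
Suppose $A$ is isolated, where $1\le|A|\le t$. Then the members of $A$ abstain, and the other agents decide a preference of an agent outside $A$.
\end{lemma}
\begin{proof}
Take $A$ to be the faulty set. The views on each side do not depend on the preferences of the other side. For the second claim, give every member of $A$ the preference of one agent outside $A$, and apply Validity. If a member of $A$ decided $b$ with positive probability, we could give all agents outside $A$ a value $b'\ne b$. They would decide $b'$, violating Uniform Agreement.
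\end{proof}

\subsection{The Number of Agents}
\begin{theorem}\label{thm:lb1}
If $n\le2t+1$, no protocol solves uniform consensus and is $1$-resilient for every exchangeable prior. This holds for every $V$ with $|V|\ge2$.
\end{theorem}
\begin{proof}
If $n\le2t$, split $N$ into two nonempty sets of size at most $t$ and isolate them from each other. By Lemma~\ref{lem:iso} nobody decides, which violates Termination.

Let $n=2t+1$. Fix two values $b,b'$ and consider only vectors in $\{b,b'\}^n$. Take any partition $N=A_1\cup A_2\cup\{j\}$ with $|A_1|=|A_2|=t$. Let $\Omega$ lose all messages between $A_1$ and $A_2$. Both $(A_1,\Omega)$ and $(A_2,\Omega)$ are failure patterns. We claim that the decision under $\Omega$ is always $v_j$.

By symmetry assume $v_j=b$, and let $p(v)$ be the probability of deciding $b$. We prove $p(v)=1$ by induction on the number $z$ of entries equal to $b'$. Validity gives the case $z=0$. For $z\ge1$, use the uniform prior on vectors with exactly $z$ such entries.

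Under $(A_1,\Omega)$, agent $j$ can stop communicating with $A_1$ and talk instead to simulated copies of its members, all with preference $b$. The real members of $A_1$ are isolated and abstain. The other agents see a run under $\Omega$ with the vector $v^*$ obtained from $v$ by setting the entries in $A_1$ to $b$. Resilience gives
\[
\sum_v\bigl(p(v^*)-p(v)\bigr)\le0,
\]
where $v$ ranges over the vectors with $v_j=b$ and $z$ entries $b'$. Terms with $v^*=v$ vanish. Every other term equals $1-p(v)\ge0$ by induction. So $p(v)=1$ whenever an entry $b'$ lies in $A_1$. The same argument for $A_2$ proves the claim.

Now fix a faulty, isolated set $A_1$ of size $t$, and use the uniform prior on vectors with one entry $b'$. Any $j\notin A_1$ can simulate $A_1$ as above. By the claim, it then obtains consensus on $v_j$ with probability one. Resilience forces the compliant run to decide $v_j$ with probability one, for every $j\notin A_1$ and every vector in the support. But there are $t+1\ge2$ such agents, and two of them disagree when the entry $b'$ lies outside $A_1$.
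\end{proof}

\subsection{The Size of Coalitions}
Assume $|V|\ge n$, and let $\pi^*$ be uniform on the vectors with pairwise distinct entries. This prior is exchangeable, hence blind.

A \emph{cover} of a set $\Omega$ of triples is a set $T$ such that $(T,\Omega)$ is a failure pattern. If $\Omega$ has a cover, let $w_i(\Omega)$ be the probability under $\pi^*$ that the compliant run decides $v_i$. The vector $w(\Omega)$ does not depend on the cover, and its entries sum to one. By Lemma~\ref{lem:iso}, $w_i(\Omega)=0$ when $\Omega$ isolates $i$.

Suppose the protocol is $k$-resilient for $\pi^*$. Let $\Omega\subseteq\Omega'$, let $T$ cover $\Omega'$, and let $K$ be eligible for $(T,\Omega)$. If every triple of $\Omega'\setminus\Omega$ has an endpoint in $K$, then $K$ can reproduce the run under $\Omega'$ by discarding messages. Averaging over $v_K$ gives
\begin{equation}\label{eq:drop}
w(\Omega')(K)\le w(\Omega)(K).
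\end{equation}

We will find one change of $w$ that each of many agents can cause alone. Each of them must then lose at least as much as any $k-1$ partners gain, which requires many agents to share the gain.

\begin{lemma}\label{lem:count}
Let $k\ge2$, and let $\delta\in\mathbb R^n$ be nonzero with sum zero. Call $i$ a \emph{gainer} if $\delta_i>0$. Suppose $\delta(K)\le0$ whenever $K$ consists of one member of a set $X$ and at most $k-1$ gainers. Then $\delta_x<0$ for all $x\in X$. If $|X|\ge2$, there are at least $(k-1)|X|$ gainers.
\end{lemma}
\begin{proof}
Taking singletons shows that $X$ contains no gainer. Let there be $p$ gainers with total gain $G$. Let $G'>0$ be the sum of the $\min\{p,k-1\}$ largest gains. Then $\delta_x\le-G'$ for all $x\in X$, so $G\ge|X|G'$. If $|X|\ge2$, this forces $p>k-1$. Hence $G'\ge(k-1)G/p$, and $p\ge(k-1)|X|$.
\end{proof}

\begin{theorem}\label{thm:lb2}
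Let $k\ge2$. Suppose a protocol with a fixed number of rounds solves uniform consensus and is $k$-resilient for $\pi^*$.
\begin{itemize}
\item[(a)] If $|V|\ge n$, then $n>k(t+1)$.
\item[(b)] If $|V|$ exceeds a threshold depending only on $n$, then $n>k(k+1)$.
\end{itemize}
\end{theorem}
\begin{proof}
(a) Suppose $n\le k(t+1)$. We consider only triples within the rounds of the protocol, so there are finitely many. Call $\Omega$ \emph{effective} if it has a cover and $w(\Omega)\ne w(\emptyset)$. Call it \emph{critical} if it is effective and no proper subset is. An endpoint of a triple in $\Omega$ is \emph{free} if some cover of $\Omega$ avoids it.

Let $\Omega$ be critical and $\delta=w(\Omega)-w(\emptyset)$. For every $e\in\Omega$ we have $w(\Omega\setminus\{e\})=w(\emptyset)$, and either endpoint of $e$ can discard that message. By~\eqref{eq:drop} for single agents, no endpoint is a gainer.

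If $x$ is free, some cover avoids $x$ and consists only of endpoints. For this faulty set, $x$ and any $k-1$ or fewer gainers form an eligible coalition. So~\eqref{eq:drop} gives the hypothesis of Lemma~\ref{lem:count} for any set $X$ of free endpoints. We obtain two facts about critical sets.
\begin{itemize}
\item[(i)] Every free endpoint $x$ has $w_x(\Omega)<w_x(\emptyset)$.
\item[(ii)] If at most one endpoint is not free, there are at most $t+1$ endpoints.
\end{itemize}
If (ii) failed, there would be $t+1$ free endpoints, one further endpoint, and at least $(k-1)(t+1)$ gainers. This is more than $n$ agents.

Isolating an agent $i$ with $w_i(\emptyset)>0$ is effective. A critical subset of these losses has the cover $\{i\}$, so by (ii) it has at most $t+1$ endpoints.

Among the critical sets with at most $t+1$ endpoints, choose $\Omega$ so that the sequence of its numbers of triples in rounds $1,2,\dots$ is lexicographically least. Let $E$ be its set of endpoints. For each $x\in E$, the set $E\setminus\{x\}$ is a cover, so all endpoints are free.

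Take $e=(i,j,r)\in\Omega$. Let $\Omega^+$ consist of $\Omega$ and all triples $(j,x,r')$ with $x\ne j$ and $r'>r$. It has the cover $E\setminus\{i\}$. By~\eqref{eq:drop} for $K=\{j\}$ and by (i),
\[
w_j(\Omega^+)\le w_j(\Omega)<w_j(\emptyset).
\]
Under $\Omega^+$, no message of $j$ reaches another agent after round $r$. Restoring the message $e$ therefore changes only the view of $j$. The correct agent $i$ decides as before, so $w(\Omega^+\setminus\{e\})=w(\Omega^+)$. Hence $\Omega^+\setminus\{e\}$ is effective and contains a critical set $\Omega'$.

Every endpoint $x\ne j$ of $\Omega'$ is free: use the cover $E\setminus\{x\}$ if $x\in E$, and $E\setminus\{i\}$ otherwise. By (ii), $\Omega'$ has at most $t+1$ endpoints. In rounds up to $r$ it contains only triples of $\Omega\setminus\{e\}$. It is thus lexicographically smaller than $\Omega$, a contradiction.

(b) For each $n$ there are finitely many choices of $t$ and $k$. So it suffices to fix $n,t,k$, assume that protocols exist for a sequence of value sets with $|V|\to\infty$, and deduce $n>k(k+1)$.

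After passing to a subsequence, one agent $i$ has $w_i(\emptyset)\ge1/n$ in all these protocols. For $X\subseteq N\setminus\{i\}$, let $\Omega_X$ lose all messages between $i$ and the other agents outside $X$. It has the cover $\{i\}$. After passing to a further subsequence, each vector $w(\Omega_X)$ converges to a limit $\omega(X)$. The inequalities~\eqref{eq:drop} among these vectors pass to the limit.

We have $\omega_i(\emptyset)=0$ and $\omega_i(N\setminus\{i\})\ge1/n$. So there is an inclusion-minimal set $X$ with $\omega(X)\ne\omega(\emptyset)$, and it is nonempty. Put $\delta=\omega(\emptyset)-\omega(X)$.

For each $x\in X$ we have $\omega(X\setminus\{x\})=\omega(\emptyset)$, and either $i$ or $x$ can cut the link between them. By~\eqref{eq:drop} for $K=\{i\}$, agent $i$ is not a gainer. So $x$ and any $k-1$ or fewer gainers form an eligible coalition, and Lemma~\ref{lem:count} applies to $X$. In particular,
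\begin{equation}\label{eq:neg}
\delta(X)<0.
\end{equation}

Suppose $|X|\le k$. Under $(\{i\},\Omega_\emptyset)$ the real agent $i$ is isolated and abstains. The coalition $X$ can simulate a copy of $i$ that is connected only to $X$ and has a uniformly random preference outside $V_X$. All other agents then see a run under $\Omega_X$.

With probability $1-o(1)$, the invented preference differs from those of all agents other than $i$. Given this event, the simulated preference vector has distribution $\pi^*$. Resilience therefore implies
\[
(1-o(1))\,w(\Omega_X)(X)\le w(\Omega_\emptyset)(X).
\]
In the limit this gives $\delta(X)\ge0$, contradicting~\eqref{eq:neg}.

Hence $|X|\ge k+1$. Counting $X$, the gainers and $i$, Lemma~\ref{lem:count} gives $n\ge k|X|+1>k(k+1)$.
\end{proof}

\begin{corollary}
Let $t\ge1$ and $n\ge2t+2$, and let $|V|$ be sufficiently large in terms of $n$. Let $k^*$ be the largest $k$ for which some uniform consensus protocol in our model is $k$-resilient for all blind priors. With $\mu=\min\{\sqrt n,n/t\}$,
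\[
\max\{1,\lfloor\mu/12\rfloor\}\le k^*\le\mu.
\]
If $t=o(\sqrt n)$, then $k^*=(1-o(1))\sqrt n$.
\end{corollary}
\begin{proof}
Theorem~\ref{thm:lb2} and $\mu\ge1$ give the upper bound. Theorem~\ref{thm:eq}(a) gives $k^*\ge1$. For $1\le k\le\mu/12$,
\[
(k+2)(k+3t+2)\le9k(k+t)\le n,
\]
so Theorem~\ref{thm:eq}(b) applies. It also applies whenever $1\le k\le\sqrt n-3t-2$, which proves the last claim.
\end{proof}

\begin{remark}\label{rem:faulty}
If every pair of agents were eligible, including pairs with a faulty member, no protocol would be $2$-resilient for $\pi^*$. Bei et al.~\cite{BCZ} prove a related impossibility for colluders with extra communication.

To see it here, let $\Omega$ have a cover, take $e=(i,j,r)\in\Omega$, and put $\delta=w(\Omega)-w(\Omega\setminus\{e\})$. By~\eqref{eq:drop}, $\delta_i\le0$ and $\delta_j\le0$. The pair $\{i,j\}$ can undo the loss by pooling information, so $\delta_i+\delta_j\ge0$. Thus $\delta_i=\delta_j=0$. The pairs $\{j,x\}$ now give $\delta_x\le0$ for all $x$, so $\delta=0$. Hence $w$ is constant, contrary to Lemma~\ref{lem:iso}.
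\end{remark}

\section{Conclusion}
With blind preferences, rational uniform consensus needs no assumption on how omission failures are distributed. A single protocol that is a Nash equilibrium for all failure patterns and all blind priors exists exactly when $n\ge2t+2$. For large value sets, resisting coalitions of $k$ correct agents as well requires $n=\Omega(k(k+t))$, and this order suffices with $t+4$ rounds.

Several questions remain. (a) The constants in the coalition bounds do not match when $t$ is of order $\sqrt n$ or larger. (b) Theorem~\ref{thm:lb2} uses a large value set, so binary consensus may tolerate larger coalitions. (c) Its first part uses a fixed number of rounds, and its second part uses the absence of a setup. Relaxing these conditions may change the thresholds. (d) We do not know whether $\Pi_{\rm I}$ can be replaced by a protocol that draws every correct agent with probability at least $1/n$ when $n=2t+2$.

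\end{document}
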